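# Deterrence by Prediction: Machine Learning under a Falling Standard of Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a court that only predicts guilt deter crime optimally? Chen and Sigstad (2022) show that it can fail badly, and their remedies require knowing which data are evidence and which describe the defendant. We prove that neither this knowledge nor any experiment is needed. If the predictor is retrained on all past cases, and the standard of proof starts high and falls slowly, crime vanishes in every group. Punishment of the innocent falls to the minimum available to a fully informed planner. The guarantee survives selective litigation, patient defendants, and small prediction errors. Offenders who choose how to conceal their crimes can defeat this rule, but a single correction, which again needs no knowledge of what counts as evidence, restores the optimum.

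## 1 Introduction

An algorithm that predicts guilt uses everything in the case file. Part of the file is evidence, which would have looked different had the defendant obeyed the law. The rest consists of fixed characteristics, which predict guilt but cannot be changed by good conduct. Only punishment that responds to evidence deters.

Chen and Sigstad (2022) draw out the consequences. A court that convicts when predicted guilt exceeds a threshold almost never convicts members of low-crime groups and almost always convicts members of high-crime groups. Neither group is deterred. With retraining, no equilibrium is free of crime, and when fixed characteristics reveal the profit from crime, everybody offends. Their repairs require someone to label data as evidence or as fixed characteristics. They argue that an algorithm cannot supply these labels without experiments, because the distinction is causal.

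In this paper, we show that optimal deterrence does not require anybody to draw the distinction. The court can predict guilt from the whole file and apply one threshold to all defendants. It must keep its old cases in the training data, and it must lower the threshold over time.

The reason is that a group's recorded crime rate, measured against the threshold, acts as the Lagrange multiplier on that group's incentive constraint. Too little punishment produces crime, which raises the multiplier. Too much produces a clean record, which lowers it. Retraining therefore solves the planner's problem separately for every group, although the court does not know what the groups are. The process fails only if a group's crime rate overtakes the threshold. We show that just below this point lies a band in which everyone is deterred. A group that starts below the threshold cannot cross the band, provided the threshold falls slowly enough.

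This gives our first main result, Theorem 1. With a threshold of order $b_t/t$ at date $t$, a group commits at most $b_t$ crimes per member up to that date, where $b_t$ may grow as slowly as we like. Wrongful punishment exceeds its optimal level by $O(b_t^{-1/3})$. The bounds are uniform over groups and do not depend on the dimension of the data. The benchmark is the unconstrained optimum, while the remedies of Chen and Sigstad attain the best non-discriminatory rule. We also allow evidence to differ across groups and cases to be selected into litigation, two matters they leave open.

Our second main result concerns offenders who choose privately among ways of committing a crime. Such offenders can teach the predictor to punish innocent-looking records and then avoid those records, so that crime never stops. Theorem 2 shows that one correction suffices: the court should never revise downward the frequency with which innocents produce a record. The corrected rule attains the optimum of a planner who knows every concealment method. Finally, Theorem 3 shows that the basic rule needs only predictions that are accurate on average, and that it tolerates a few undeterrable offenders.

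Several literatures bear on these results. The conflict between accurate verdicts and deterrence is studied by Demougin and Fluet (2006) and Kaplow (2011). Friedman and Wickelgren (2006) show that Bayesian juries leave a floor on crime, and Coate and Loury (1993) show how stereotypes confirm themselves. Jung et al. (2020), Somerstep, Sun, and Ritov (2024), and Penn and Patty (2025) characterize optimal classifiers for a designer who knows the environment. Perdomo et al. (2020) distinguish such optima from the fixed points of retraining, and Miller, Milli, and Hardt (2020) show that designing good incentives generally entails causal inference. Work on learning incentive schemes relies on trying out different contracts (Georgiadis and Powell 2022; Chen et al. 2024). For general objectives and unobserved actions, its cost is exponential in the number of outcomes (Zhu et al. 2023; Ai, Simchi-Levi, and Zhong 2026). Our problem has more structure, since past guilt is observed and the aim is full deterrence.

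We also borrow ideas. The closest static precedent is the inspection game with one inspectee of known payoffs, where the equilibrium test coincides with the test chosen under commitment (Avenhaus, von Stengel, and Zamir 2002). Accumulated violations serve as multipliers in network control (Neely 2010), and best responses serve as gradients in Roth, Ullman, and Wu (2016). The proof of Theorem 2 uses the potential function of dual averaging (Nesterov 2009). To our knowledge, the falling standard, the barrier that makes it safe, and the correction for concealment are new.

Section 2 sets up the model, and Section 3 studies the falling standard. Section 4 treats concealment, and Section 5 treats prediction errors. Section 6 concludes. Proofs are in Appendix A.

## 2 A Model of a Court That Retrains

Each agent has a *type* $F$, the vector of her fixed characteristics, and takes an action $A\in\{0,1\}$, where $A=1$ is a crime. If her case reaches court, the court sees a *record* $X$ in a standard Borel space $\mathcal X$. The type is a function of the record, but the court does not know this function. There may be a continuum of types.

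An agent of type $f$ who takes action $a$ reaches court with a record in the set $B$ with probability $P_a^f(B)$. The measures $P_0^f$ and $P_1^f$ are arbitrary, so evidence may depend on type even conditional on guilt. They may have mass below one, so filing may depend on both the record and guilt. They do not change over time or with the court's rule. The *strength of evidence* is the ratio of densities $s_f=dP_1^f/dP_0^f\in[0,\infty]$.

### 2.1 Optimal Deterrence

We normalize the maximal punishment to one. A *punishment rule* is a measurable function $\pi:\mathcal X\to[0,1]$. Its *wrongful punishment* and its *deterrence* for type $f$ are

$$\beta_f(\pi)=\int\pi\,dP_0^f,\qquad D_f(\pi)=\int\pi\,dP_1^f-\int\pi\,dP_0^f .$$

An agent's profit from crime, $\Pi>0$, is private. Let $\bar\Pi_f$ be the highest profit within type $f$.

**Definition 1.** The *optimal level of wrongful punishment* for type $f$ is
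$$\beta_f^*=\inf\{\beta_f(\pi):D_f(\pi)\ge\bar\Pi_f\}.$$

Thus $\mathrm E[\beta_F^*]$ is the least expected punishment that deters everyone. This is the benchmark in Definition 3 of Chen and Sigstad (2022). We assume that full deterrence is feasible with some room to spare.

**Assumption 1.** *There is $\gamma\in(0,1]$ such that each type $f$ has a rule $\pi^\circ$ with $D_f(\pi^\circ)\ge\bar\Pi_f+\gamma$.*

### 2.2 Accumulating Data

At each date $t=t_0,t_0+1,\dots$ the court uses a rule $\pi_t$, and a share $c_t(f)$ of type $f$ offends. We assume little about behavior.

**Assumption 2.** *If $D_f(\pi_t)>\bar\Pi_f$, then $c_t(f)=0$.*

Profits may therefore vary arbitrarily over time below $\bar\Pi_f$, and ties may be broken in any way. We say that the population is *stationary* if profits have a fixed distribution with essential supremum $\bar\Pi_f$ and agents best respond to the current rule.

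The court keeps an *archive* of all past cases. Per member of type $f$, the archive at date $t$ reflects $N_t$ crimes and $M_t=t-N_t$ lawful acts, where
$$N_{t+1}=N_t+c_t .$$
Its guilty records have measure $N_tP_1^f$ and its innocent records have measure $M_tP_0^f$. We write $\alpha_t=N_t/t$, and we drop $f$ when one type is under discussion.

The number $t_0$ is the weight of the historical data relative to one period. The court can make it large by retraining often. Values at date $t_0$ are written $N_0$, $M_0$, and so on. Historical crime rates are arbitrary, except that $0<N_0/M_0\le\bar o$ for every type, for some known $\bar o\ge1$.

Like Chen and Sigstad, we suppose that guilt is known in archived cases. Until Section 5, we also keep their ideal predictor.

**Assumption 3.** *The court can compute conditional probabilities given $X$ in the archive. In particular, it knows predicted guilt $p_t(x)=\Pr_t[A=1\mid X=x]$.*

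Let $O_t=p_t/(1-p_t)$ be the predicted odds of guilt. For $h\in(0,1]$, define
$$\sigma_h(y)=\min\Big\{1,\max\Big\{0,\,1+\frac{y-1}{h}\Big\}\Big\},$$
and let $\sigma_0(y)=\mathbf 1[y>1]$.

**Definition 2.** The *prediction rule* with *standard of proof* $\kappa_t>0$ and *width* $h_t\in[0,1]$ is
$$\pi_t(x)=\sigma_{h_t}\big(O_t(x)/\kappa_t\big).$$

With width zero, this is the machine learning punishment rule of Chen and Sigstad with threshold $\kappa_t/(1+\kappa_t)$. A positive width gives partial punishment to cases just below the standard. We need it because, with discrete evidence, the optimal rule itself punishes the marginal record only partly.

## 3 Lowering the Standard of Proof

By Bayes' rule, $O_t(x)=(N_t/M_t)\,s_f(x)$ on the records of type $f$. This type therefore faces the rule

$$\pi_t=\sigma_{h_t}(\lambda_ts_f),\qquad\text{where}\quad\lambda_t=\frac{N_t}{\kappa_tM_t}.$$

The court does not observe $\lambda_t$, which differs across types. With width zero, the rule maximizes

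$$\lambda_tD_f(\pi)-(1-\lambda_t)\beta_f(\pi). \tag{1}$$

When $\lambda_t<1$, this is the Lagrangian of the problem in Definition 1, with multiplier $\lambda_t/(1-\lambda_t)$. When $\lambda_t>1$, it puts a positive value on punishing innocents. The task is to keep every $\lambda_t$ at or below one while letting each find its correct level.

### 3.1 Optimal Deterrence without Labels or Experiments

**Definition 3.** Let $b_t=t\kappa_t$. The standard *falls slowly* if $\kappa_t$ is nonincreasing with limit zero and $b_t$ is nondecreasing with limit infinity.

**Theorem 1.** *Let Assumptions 1–3 hold. Let the standard fall slowly from $\kappa_0\ge\bar o$, and let $h_t=b_t^{-1/2}$. Put $C=2+3\kappa_0$ and suppose that $b_0\ge(4C/\gamma)^2$. Under the prediction rule, every type $f$ satisfies the following.*

*(a) For every $t$, $\ \sum_{j=t_0}^{t-1}c_j(f)\le b_t$. In particular, the average crime rate tends to zero.*

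*(b) For every $t$,*
$$\beta_f(\pi_t)\le\beta_f^*+\frac{8/\gamma+C}{b_t^{1/3}}+\frac{b_0}{b_t}.$$

*(c) If the population is stationary, then $\frac1T\sum_{t<T}|\beta_f(\pi_t)-\beta_f^*|\to0$.*

*If $s_f$ has no atoms on $(0,\infty)$ under $P_0^f$, the same holds with $h_t=0$, with (b) replaced by $\limsup_t\beta_f(\pi_t)\le\beta_f^*$.*

To see why, note that at $\lambda_t=1$ the objective (1) is deterrence itself. By Assumption 1, nobody offends when $\lambda_t$ is close to one. While nobody offends, the type's recorded odds of crime fall at least as fast as $1/t$. The standard falls no faster than this, so $\lambda_t$ cannot rise. Thus $\lambda_t$ rises only when the type is underdeterred, and then only by a small step. An underdeterring rule that maximizes (1) punishes innocents no more than the optimal rule does.

The court needs to know only the bounds $\gamma$ and $\bar o$. It never estimates a causal effect, since the agents' responses supply the causal information. The theorem covers the case in which profit is a function of type, where Proposition 5 of Chen and Sigstad finds that everyone offends in equilibrium.

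The limit depends on a type's evidence and highest profit, but not on its historical crime rate. Types that differ only in their histories end up treated alike.

A standard that tends to zero does not mean conviction on weak evidence. The strength of evidence needed for full punishment is $1/\lambda_t$, which never drops below one. The standard falls because crime becomes rare.

### 3.2 How Fast Can the Standard Fall?

The standard must fall, and it must not fall too fast.

**Proposition 1.** *Let the population be stationary, and let $P_0^f$ and $P_1^f$ be mutually absolutely continuous probability measures. Consider the prediction rule with any widths.*

*(a) If $\inf_t\kappa_t>0$, the average crime rate of type $f$ does not tend to zero.*

*(b) If $t\kappa_t\to0$, then $c_t(f)\to1$.*

Part (a) is the familiar floor on crime. For standards $\kappa_t\propto t^{-\rho}$, we thus have optimal deterrence when $0<\rho<1$ and a complete collapse when $\rho>1$.

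### 3.3 Forward-looking Defendants

A large firm may be a type by itself, and it may understand that its conduct trains the court. Patient agents can defeat learning in other settings (Amin, Rostamizadeh, and Syed 2013). Here they cannot, because each crime makes all future rules weakly harsher on every record of the offender's type.

**Proposition 2.** *Suppose one decision maker controls all agents of type $f$ and maximizes discounted profits net of expected punishment, with any discount factor in $(0,1)$. Under the prediction rule, every optimal plan satisfies Assumption 2. Hence parts (a) and (b) of Theorem 1 continue to hold.*

## 4 Adapting the Rule to Concealment

So far, offenders have had no control over the evidence they leave. Now give each agent a private finite menu of *methods*. A method is a pair $(\Pi,q)$, where $\Pi$ is the profit net of concealment costs and $q\,dP_0^f$ is the measure of the resulting record, with mass at most one. Lawful conduct still yields $P_0^f$. The *gain* from a method under the rule $\pi$ is

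$$\Pi-\int\pi\,(q-1)\,dP_0^f .$$

Menus may differ arbitrarily within a type, and their distribution is fixed. At each date, every agent picks a method or lawful conduct, which has gain zero, so as to maximize her gain. The guilty records in the initial archive may have any density with respect to $P_0^f$ of mass at most $N_0$.

A rule *deters with margin* $\gamma'$ if every method of almost every agent has gain at most $-\gamma'$. In this section, $\beta_f^*$ is the infimum of $\beta_f(\pi)$ over rules that deter type $f$ with margin zero. The optimal rule need no longer be a threshold on the likelihood ratio of any one method. We replace Assumptions 1 and 2 by the following.

**Assumption 4.** *There are $\gamma\in(0,1]$ and $L<\infty$ such that each type is deterred with margin $\gamma$ by some rule, and every method satisfies $\int(q-1)^2\,dP_0^f\le L$.*

### 4.1 Concealment Defeats Predicted Guilt

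**Proposition 3.** *There is an economy satisfying Assumption 4, with one type, three records, and two methods, in which the prediction rule yields $c_t=1$ at every date. This holds for every initial crime rate in $(0,1)$, every nonincreasing standard, and all nonincreasing widths in $(0,1/2]$.*

In the example, offenders first use a method that makes a harmless record look suspicious. Once that record is punished, they have a second method that avoids it. Crime then offers an escape from wrongful punishment, and the archive never corrects itself.

### 4.2 A Ratchet on Innocence

Each crime adds a guilty record to the archive and also withholds an innocent one. Deterrence depends on the difference between these two records. Predicted guilt instead treats the missing innocent record as further grounds for suspicion. We remove this effect by crediting each record with the highest rate at which innocents have ever produced it.

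**Definition 4.** The *ratcheted probability of innocence* is
$$J_t(x)=\max_{t_0\le j\le t}\ \frac tj\,\Pr\nolimits_t\big[A=0\text{ and the case was in the archive at date }j\ \big|\ X=x\big].$$
The *ratcheted rule* is the prediction rule with $O_t$ replaced by $(1-J_t)/J_t$.

The term $j=t$ is ordinary predicted innocence, so for a given archive the ratchet only ever helps the defendant. If $J_t(x)\ge1$, she is acquitted. Computing $J_t$ is a supervised prediction of the guilt and date of archived cases. It requires no labels on the contents of the record.

**Theorem 2.** *Let Assumptions 3 and 4 hold. Let $\kappa_t=\kappa_0(t_0/t)^\rho$ with $\kappa_0\ge12\bar o/\gamma$ and $0<\rho\le\gamma/8$, and let $h_t=b_t^{-1/2}$. Suppose $t_0$ exceeds a constant that depends only on $\gamma$, $L$, and $\kappa_0$. Under the ratcheted rule, every type $f$ satisfies*

$$\sum_{j=t_0}^{t-1}c_j(f)\le\frac{2b_t}{\gamma}\ \text{ for all }t,\qquad\text{and}\qquad\frac1T\sum_{t<T}\big|\beta_f(\pi_t)-\beta_f^*\big|\to0 .$$

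Crime thus vanishes on average, and wrongful punishment approaches that of a planner who knows the types, the profits, and all methods of concealment.

The logic differs from that of Theorem 1. Under the prediction rule, a crime wave lowers the weight $1-\lambda_t$ that (1) places on protecting innocents, and it can make that weight negative. Under the ratchet, the corresponding weight depends only on the lowest crime rate the type has ever recorded, which no crime wave can raise. As long as the accumulated weight keeps growing, the court is running a no-regret algorithm for the planner's problem. That algorithm pushes the lowest recorded crime rate down, and it does so fast enough to keep the weight growing as the standard falls.

## 5 Imperfect Predictions

We return to the model of Section 2 and drop the ideal predictor. The court now applies Definition 2 to an estimate $\hat p_t$ of $p_t$, obtained by any method, and agents respond to the resulting rule $\hat\pi_t$. We also let a share $\varepsilon$ of each type offend regardless of punishment. Thus Assumption 2 is weakened to: $c_t(f)\le\varepsilon$ whenever $D_f(\hat\pi_t)>\bar\Pi_f$.

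Errors feed back into the training data, and a type that is misjudged for long enough can cross the barrier. The next result shows that average accuracy keeps such types rare.

**Theorem 3.** *Let Assumption 1 hold and fix $\eta\in(0,1/2]$. Use the width $h=\gamma\eta/8$ and the standard $\kappa_t=b/t$, where*
$$\kappa_0=\bar o/\eta,\qquad t_0=\lceil8/(h\eta)\rceil,\qquad b=\kappa_0t_0 .$$
*Let $T=\lceil b/\eta\rceil$. Suppose that at each date $t<T$ the mean of $|\hat p_t(X)-p_t(X)|$ over the archive is at most $\Delta$, and that*
$$\varepsilon\le\frac{h\eta^3}{16\kappa_0},\qquad\Delta\le\frac{h^3\eta^6}{128\kappa_0^4}.$$
*Then the population crime rate, averaged over $t_0\le t<T$, is at most $3\eta$. At each of these dates,*
$$\mathrm E[\beta_F(\hat\pi_t)]\le\mathrm E[\beta_F^*]+4\eta .$$

The exponents are not optimized. The number of retrainings and the required accuracy are polynomial in $\eta$, $\gamma$, and $\bar o$, and they do not depend on the number of types or records. The complexity of the data matters only through the sample that ordinary supervised learning needs to reach error $\Delta$. In a stationary population, the court can then freeze the rule from a randomly drawn date and keep the same guarantees in expectation.

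## 6 Conclusions

Punishment based on predicted guilt can deter optimally without any knowledge of what counts as evidence. Under a slowly falling standard of proof, the predictor's reliance on group crime rates is what steers each group to its optimal rule. With a ratchet on innocence, this remains true when offenders choose what evidence to leave.

The results have limits. They take full deterrence as the aim, so the standard should stop falling before it reaches the share of any type that cannot be deterred. They assume that archived guilt is correct and that the evidence produced by lawful conduct depends only on the recorded type. The transition is costly, since a high initial standard invites crime in groups that were previously law-abiding. The optimum may itself be discriminatory, since types with higher profits from crime face more punishment. Finally, we have treated patient defendants and prediction errors only without concealment. Whether the ratcheted rule shares these guarantees is open.

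## A Proofs

We fix a type and drop $f$, except where we average over types. Write $\pi^{\lambda,h}=\sigma_h(\lambda s)$. This rule is pointwise nondecreasing in both $\lambda$ and $h$.

**Lemma 1.** *Let Assumption 1 hold, and let $0\le h\le\gamma/4$ and $\lambda>0$.*

*(i) $\beta(\pi^{\lambda,h})\le\lambda$.*

*(ii) If $h>0$ and $\lambda'\ge\lambda$, then $\beta(\pi^{\lambda',h})\le\beta(\pi^{\lambda,h})+(\lambda'-\lambda)/h$.*

*(iii) If $\lambda\le1$ and $D(\pi^{\lambda,h})\le\bar\Pi+h$, then $\lambda\le1-\gamma/4$ and $\beta(\pi^{\lambda,h})\le\beta^*+8h/\gamma$.*

*Proof.* We have $\int s\,dP_0\le1$. Part (i) follows because $\sigma_h(y)\le y$ for $y\ge0$. Part (ii) follows because $\sigma_h$ is $(1/h)$-Lipschitz.

For (iii), write $\pi=\pi^{\lambda,h}$ and let $\ell_a$ be the density of $P_a$ with respect to $P_0+P_1$. For any rule $\pi'$,
$$(\pi-\pi')(\lambda\ell_1-\ell_0)\ge-h\ell_0 .$$
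Indeed, the left side is nonnegative unless $1-h<\lambda s<1$, and in that case $|\lambda\ell_1-\ell_0|\le h\ell_0$. Integrating gives

$$\lambda\big(D(\pi)-D(\pi')\big)\ge(1-\lambda)\big(\beta(\pi)-\beta(\pi')\big)-h. \tag{2}$$

Taking $\pi'=\pi^\circ$ gives $\lambda(h-\gamma)\ge-(1-\lambda)-h$. Hence
$$\lambda\le\frac{1+2h}{1+\gamma}\le\frac{1+\gamma/2}{1+\gamma}\le1-\frac\gamma4 .$$
Next take any $\pi'$ with $D(\pi')\ge\bar\Pi$. Then (2) gives $(1-\lambda)(\beta(\pi)-\beta(\pi'))\le2h$. Divide by $1-\lambda\ge\gamma/4$ and take the infimum over $\pi'$. □

**Lemma 2.** *If $\lambda_t\le1$ and $\kappa_t\le\kappa_0$, then $\lambda_{t+1}b_{t+1}\le\lambda_tb_t+(2+3\kappa_0)c_t$.*

*Proof.* Write $N,M,c$ for the values at date $t$, so that $\lambda_tb_t=tN/M$. We have
$$(t+c)(M+1-c)-(t+1)M=(1-c)(t-M+c)\ge0 .$$
Therefore
$$\lambda_{t+1}b_{t+1}=\frac{(t+1)(N+c)}{M+1-c}\le\frac{(t+c)(N+c)}{M}\le\frac{tN}M+c\,\frac{N+2t}M .$$
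Finally, $(N+2t)/M=2+3N/M$ and $N/M=\lambda_t\kappa_t\le\kappa_0$. □

*Proof.* (Theorem 1). The condition on $b_0$ gives $h_t\le\gamma/4$ and $C/b_t\le\gamma/4$.

(a) We show by induction that $\lambda_t\le1$. This holds at $t_0$ because $\kappa_0\ge\bar o$. Suppose it holds at $t$. If $c_t=0$, Lemma 2 gives $\lambda_{t+1}\le\lambda_t$. If $c_t>0$, then $D(\pi_t)\le\bar\Pi$ by Assumption 2, so $\lambda_t\le1-\gamma/4$ by Lemma 1(iii). Lemma 2 then gives

$$\lambda_{t+1}\le\lambda_t+C/b_t\le1. \tag{3}$$

It follows that $N_t=\lambda_t\kappa_tM_t\le b_t$.

(b) If there is no crime at dates $t_0,\dots,t-1$, Lemma 2 gives $\lambda_t\le b_0/b_t$, and Lemma 1(i) gives the claim. Otherwise, let $j<t$ be the last date with $c_j>0$. By Lemma 2,
$$\lambda_t\le\frac{b_j}{b_t}\Big(\lambda_j+\frac C{b_j}\Big).$$
This yields two bounds. First, (3) and Lemma 1(i) give $\beta(\pi_t)\le b_j/b_t$. Second, since $h_t\le h_j$, parts (ii) and (iii) of Lemma 1 give

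$$\beta(\pi_t)\le\beta\big(\pi^{\lambda_j+C/b_j,\,h_j}\big)\le\beta^*+\frac{8h_j}\gamma+\frac C{b_jh_j}=\beta^*+\frac{8/\gamma+C}{\sqrt{b_j}}. \tag{4}$$

Use the first bound if $b_j\le b_t^{2/3}$ and the second otherwise.

(c) Fix $\xi\in(0,1)$ and suppose $\beta(\pi_t)<\beta^*-\xi$. The rule $(1-\xi)\pi_t+\xi\pi^\circ$ has wrongful punishment below $\beta^*$, so its deterrence is below $\bar\Pi$. Hence $D(\pi_t)<\bar\Pi-\xi\gamma$, and
$$c_t\ge\Pr[\Pi>\bar\Pi-\xi\gamma\mid F=f]>0 .$$
By (a), there are only $O(b_T)=o(T)$ such dates before $T$. Since $\xi$ is arbitrary, this and (b) prove (c).

Finally, let $h_t=0$ and let $s$ have no atoms on $(0,\infty)$. The proof of (a) is unchanged. The function $\lambda\mapsto\beta(\pi^{\lambda,0})=P_0(\lambda s>1)$ is continuous on $(0,1]$ and tends to zero at zero, so it has a modulus of continuity $\omega$. In place of (4), we get $\beta(\pi_t)\le\beta^*+\omega(C/b_j)$. The rest of the argument is the same. □

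*Proof.* (Proposition 1). Since $\Pi>0$, if $D(\pi_t)\to0$ then $c_t\to1$. Also, $0<s<\infty$ almost everywhere.

(a) If $\alpha_t\to0$, then $\lambda_t\to0$, so $\pi_t\to0$ almost everywhere and $D(\pi_t)\to0$. Thus $c_t\to1$, which contradicts $\alpha_t\to0$.

(b) We have $\lambda_t\ge N_0/(t\kappa_t)\to\infty$. So $\pi_t\to1$ almost everywhere and $D(\pi_t)\to0$. □

*Proof.* (Proposition 2). Suppose a plan has $c_t>0$ at a date with $D(\pi_t)>\bar\Pi$. Cancel the crimes at that date and keep all other actions. The payoff at date $t$ rises strictly. At every later date, $N$ is smaller and $M$ is larger, so the rule is pointwise weakly lower and the payoff is weakly higher. The plan was therefore not optimal. □

*Proof.* (Proposition 3). All agents have the following options.

| | Profit | $x_1$ | $x_2$ | $x_3$ |
|---|---|---|---|---|
| Lawful conduct | 0 | 0.40 | 0.05 | 0.55 |
| Method 1 | 0.30 | 0.80 | 0.20 | 0 |
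| Method 2 | 0.01 | 0.45 | 0 | 0.55 |

Punishing only $x_1$ deters with margin $0.04$, so Assumption 4 holds. Let all crimes in the initial archive use Method 1.

While only Method 1 has been used, the values of $O_t/\kappa_t$ at the three records are $(2\lambda_t,4\lambda_t,0)$. If $\pi_t(x_2)<1$, then $2\lambda_t<1/2$, so $\pi_t(x_1)=\pi_t(x_3)=0$. Method 1 then has gain at least $0.15$, and Method 2 has gain at most $0.06$. So everybody uses Method 1 until $\pi_t(x_2)=1$.

Whenever $\pi_t(x_2)=1$, Method 2 has gain $0.06-0.05\,\pi_t(x_1)>0$, so everybody offends by some method. No innocent record is added, so $O_{t+1}(x_2)\ge O_t(x_2)$. Since the standard does not rise, $\pi_{t+1}(x_2)=1$. By induction, $c_t=1$ at every date. □

*Proof.* (Theorem 2). Take $t_0\ge2$, and note that $b_t\ge1$. Write $\beta_t=\beta(\pi_t)$. All integrals are with respect to $P_0$, and sums run over $t_0\le t<T$.

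*Step 1: The form of the rule.* Let $g_t$ be the density of the guilty records in the archive. Then $g_{t+1}=g_t+c_tq_t$, where $q_t$ is the average density of the methods used at date $t$ (set $q_t=1$ if $c_t=0$). By convexity, $\int(q_t-1)^2\le L$. Define

$$m_t=\min_{t_0\le j\le t}\alpha_j,\qquad W_t=b_t(1-m_t),\qquad w_t=W_t-tm_t,$$
$$u_t=g_t-N_t-w_t,\qquad r_t=h_tW_t=\sqrt{b_t}\,(1-m_t).$$

Both $W_t$ and $r_t$ are nondecreasing, and $1-m_t\ge1/(1+\kappa_0)$.

The probability in Definition 4 equals $M_j/(g_t+M_t)$, so $J_t=t(1-m_t)/(g_t+M_t)$. Therefore
$$\frac{1-J_t}{\kappa_tJ_t}=\frac{g_t-N_t+tm_t}{W_t}=1+\frac{u_t}{W_t}.$$
Let
$$\varphi_r(u)=\max_{0\le z\le1}\Big\{zu-\frac r2(1-z)^2\Big\}.$$
This function is nonincreasing in $r$. Its derivative in $u$ is the maximizer $\min\{1,\max\{0,1+u/r\}\}$, which is $(1/r)$-Lipschitz. The ratcheted rule is thus $\pi_t=\varphi'_{r_t}(u_t)$.

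We prove by induction that, for all $t$,

$$tm_t\le(1-\gamma/4)W_t\qquad\text{and}\qquad N_t\le2b_t/\gamma. \tag{5}$$

At $t_0$, the choice of $\kappa_0$ gives

$$t_0m_0=N_0\le\gamma W_0/12, \tag{6}$$

so (5) holds and $w_0\ge0$. In Steps 2–4 we assume (5) for all $t<T$ and prove it at $T$.

*Step 2: The weight $w_t$ grows.* For $t<T$, put $v_t=w_{t+1}-w_t$. Since $w_t=b_t-(b_t+t)m_t$,

$$v_t=(1-m_t)\Big(b_{t+1}-b_t-\frac{m_t}{1-m_t}\Big)+(t+1)(1+\kappa_{t+1})(m_t-m_{t+1}).$$

By (5), $m_t/(1-m_t)\le(1-\gamma/4)\kappa_t$. By concavity of $t^{1-\rho}$,
$$\kappa_t\ge b_{t+1}-b_t\ge(1-\rho)\kappa_{t+1}\ge(1-\rho)(1-\rho/t)\kappa_t\ge(1-3\gamma/16)\kappa_t .$$
Also, $\alpha_{t+1}\ge\frac t{t+1}\alpha_t$ implies $0\le m_t-m_{t+1}\le m_t/(t+1)$. So the second term of $v_t$ lies between $0$ and $(1+\kappa_t)m_t\le\kappa_t$. We conclude that

$$\frac{\gamma\kappa_t}{16(1+\kappa_0)}\le v_t\le2\kappa_t. \tag{7}$$

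*Step 3: Comparison with a deterring rule.* Let $\pi'$ deter with margin $\gamma'\ge0$. Every method used at date $t$ has nonnegative gain under $\pi_t$ and gain at most $-\gamma'$ under $\pi'$. Subtracting and averaging over offenders gives

$$c_t\int\pi_t(q_t-1)\le c_t\int\pi'(q_t-1)-\gamma'c_t. \tag{8}$$

Let $V_t=\int\varphi_{r_t}(u_t)$. We have $u_{t+1}-u_t=c_t(q_t-1)-v_t$. By (7),
$$\tfrac12\int(u_{t+1}-u_t)^2\le Lc_t^2+v_t^2\le Lc_t+2\kappa_0v_t .$$
Using $r_{t+1}\ge r_t$, the Lipschitz derivative of $\varphi_{r_t}$, and then (8),

$$V_{t+1}-V_t\le c_t\int\pi'(q_t-1)-\gamma'c_t-v_t\beta_t+\frac{Lc_t+2\kappa_0v_t}{r_t}. \tag{9}$$

At the first date, $V_0\le\int\max\{u_0,0\}\le\int g_0\le N_0$. At the last date, we choose $z=\pi'$ in the definition of $\varphi$. Since $u_T=g_0-N_0+\sum c_t(q_t-1)-w_T$, this gives
$$V_T\ge\int\pi'u_T-\frac{r_T}2\ge\sum c_t\int\pi'(q_t-1)-N_0-w_T\beta(\pi')-\frac{r_T}2 .$$
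Summing (9) and using these two bounds yields

$$\gamma'(N_T-N_0)+\sum v_t\beta_t\le w_T\beta(\pi')+2N_0+R_T, \tag{10}$$

where
$$R_T=\frac{r_T}2+\sum\frac{Lc_t+2\kappa_0v_t}{r_t}.$$

To bound $R_T$, we use the inequality $\sum(y_{t+1}-y_t)/\sqrt{y_{t+1}}\le2\sqrt{y_T}$, valid for positive nondecreasing sequences. For $t<T$, (5) gives $N_{t+1}\le3b_t/\gamma$, and we have $w_{t+1}\le b_{t+1}\le2b_t$. Hence
$$\sum\frac{c_t}{\sqrt{b_t}}\le\frac6\gamma\sqrt{b_T},\qquad\sum\frac{v_t}{\sqrt{b_t}}\le3\sqrt{b_T}.$$
Since $\sqrt{b_t}/(1+\kappa_0)\le r_t\le\sqrt{b_t}$, we obtain

$$R_T\le K\sqrt{b_T},\qquad K=\tfrac12+6(1+\kappa_0)(L/\gamma+\kappa_0). \tag{11}$$

*Step 4: Closing the induction.* Take $t_0$ so large that $\sqrt{b_0}\ge4K(1+\kappa_0)/\gamma$. Then $R_T\le\gamma W_T/4$. By (6), also $3N_0\le\gamma W_T/4$.

Apply (10) to a rule with margin $\gamma$. By (7), $v_t\ge0$ and $w_T\ge0$, so $\gamma N_T\le w_T+3N_0+R_T$. Substituting $w_T=W_T-Tm_T$ gives
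$$\gamma N_T+Tm_T\le(1+\gamma/2)W_T .$$
Since $N_T\ge Tm_T$, we get
$$Tm_T\le\frac{1+\gamma/2}{1+\gamma}W_T\le(1-\gamma/4)W_T .$$
Since $W_T\le b_T$, we also get $N_T\le2b_T/\gamma$. This proves (5) at all dates, and with it the bound on crime.

*Step 5: Wrongful punishment.* Apply (10) with $\gamma'=0$ and take the infimum over $\pi'$. With (11), this gives

$$\sum v_t(\beta_t-\beta^*)\le w_0+2N_0+K\sqrt{b_T}=o(b_T). \tag{12}$$

It remains to show that $\beta_t$ is rarely much below $\beta^*$. Let $U(\pi)$ be the mean, over agents, of the gain from the best option under $\pi$, lawful conduct included. The function $U$ is nonnegative, convex, and $\sqrt L$-Lipschitz on $L^2(P_0)$, so it is weakly lower semicontinuous. It vanishes exactly at the rules that deter with margin zero.

Fix $\xi>0$. The rules with $\beta(\pi)\le\beta^*-\xi$ form a weakly compact set on which $U$ is positive. So $U\ge2\theta$ on this set for some $\theta>0$. By Assumption 4, profits are at most $1$, and hence gains are at most $2$. Every rule in the set therefore induces a crime rate of at least $\theta$. It follows that
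$$\max\{\beta^*-\beta_t,0\}\le\xi+c_t/\theta .$$
Combining this with (7), (12), and $\sum v_t\le b_T$,
$$\sum v_t|\beta_t-\beta^*|\le o(b_T)+2\xi b_T+\frac4\theta\sum\kappa_tc_t .$$
The last sum is $o(b_T)$, because $\kappa_t\to0$, $b_T\to\infty$, and $\sum c_t\le2b_T/\gamma$. As $\xi$ is arbitrary, $\sum v_t|\beta_t-\beta^*|=o(b_T)$. By (7), each $v_t$ in the sum is at least a constant times $\kappa_T=b_T/T$. Hence $\sum|\beta_t-\beta^*|=o(T)$. □

*Proof.* (Theorem 3). Note that $\kappa_0\ge2$, and that $\eta\le\kappa_t\le\kappa_0$ for $t<T$. The number of dates, $n=T-t_0$, satisfies $b/(2\eta)\le n\le b/\eta$. Put $\delta=(2+3\kappa_0)/b$. Then $\delta\le4/t_0\le h\eta/2$ and $\delta n\le4\kappa_0/\eta$. Let $\pi_t=\pi^{\lambda_t,h}$ be the rule that exact predictions would give on the actual archive.

*Good types.* For each type, let
$$\bar\lambda=\sup\Big(\{\eta\}\cup\{\lambda\in(0,1]:D(\pi^{\lambda,h})\le\bar\Pi+h\}\Big).$$
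By Lemma 1, $\bar\lambda\le1-\gamma/4$ and $\beta(\pi^{\bar\lambda,h})\le\beta^*+\eta$. Put $e_t=c_t\,\mathbf 1[\bar\lambda<\lambda_t\le1]$, and call the type *good* if $\delta\sum_{t<T}e_t\le h\eta/2$. For a good type and all $t\le T$,

$$\lambda_t\le\bar\lambda+\delta+\delta\sum_{j<t}e_j\le\bar\lambda+h\eta\le1 .$$

This follows by induction from $\lambda_0\le\eta$ and Lemma 2. If $\lambda_t\le\bar\lambda$, then $\lambda_{t+1}\le\bar\lambda+\delta$, and otherwise $\lambda_{t+1}\le\lambda_t+\delta e_t$. A good type therefore has $N_T\le b$, so its average crime rate is at most $b/n\le2\eta$. By Lemma 1(ii), it also has $\beta(\pi_t)\le\beta^*+2\eta$.

*Most types are good.* Let
$$d_t(f)=\int|\hat p_t-p_t|\,d\big(\alpha_tP_1^f+(1-\alpha_t)P_0^f\big).$$
These measures have mass at most one, so $\mathrm E[d_t(F)]\le\Delta$. Punishment is a Lipschitz function of predicted guilt, with constant $(1+\kappa_t)^2/(h\kappa_t)\le4\kappa_0^2/(h\eta)$.

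If $\lambda_t\le1$, then $1-\alpha_t\ge1/(2\kappa_0)$. If also $\lambda_t>\eta$, then $\alpha_t=\lambda_t\kappa_t(1-\alpha_t)\ge\eta^2/(2\kappa_0)$. With $H=8\kappa_0^3/(h\eta^3)$, it follows that

$$|\beta(\hat\pi_t)-\beta(\pi_t)|\le Hd_t\quad\text{if }\lambda_t\le1,$$
$$|D(\hat\pi_t)-D(\pi_t)|\le Hd_t\quad\text{if }\eta<\lambda_t\le1 .$$

When $\bar\lambda<\lambda_t\le1$, we have $D(\pi_t)>\bar\Pi+h$, so $c_t\le\varepsilon$ unless $Hd_t>h$. Thus $e_t\le\varepsilon+Hd_t/h$ at every date. By Markov's inequality and the bounds on $\varepsilon$ and $\Delta$,
$$\Pr[F\text{ is not good}]\le\frac{2\delta n}{h\eta}\Big(\varepsilon+\frac{H\Delta}h\Big)\le\frac{8\kappa_0}{h\eta^2}\cdot\frac{h\eta^3}{8\kappa_0}=\eta .$$

The average crime rate in the population is therefore at most $2\eta+\eta$. At each date, since $H\Delta\le\eta$,
$$\mathrm E[\beta_F(\hat\pi_t)]\le\mathrm E[\beta_F^*]+2\eta+H\Delta+\eta\le\mathrm E[\beta_F^*]+4\eta .\qquad\square$$
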